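# Exactly Optimal Distributed LQR for Multi-input Systems with One Exchange per Step over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the finite-horizon Linear Quadratic Regulator (LQR) problem for a time-varying plant driven by $N$ agents. The agents have private input matrices and communicate over a fixed, strongly connected directed graph. For horizon $M$, Duan, Duan, He and Shi obtained a bounded cost with $M$ rounds of matrix exchange for design and one vector exchange per control step. It is shown here that agents with distinct labels can attain the centralized optimal cost exactly, with messages of the same sizes and fewer than $(1-1/N)M+9N$ design rounds. This is within the earlier budget when $M\ge 9N^2$. Neither controllability nor invertibility is needed. The rate $1-1/N$ is proved to be the best possible on every such graph for smooth strategies designed before the initial state is known, when the state matrices, state weights and input matrices have full row rank. Under the same conditions, strategies without labels need order $N$ rounds per step on a cycle, even for nearly identical agents. An example shows that the earlier controller can exceed the optimal cost by a factor exponential in $N$.

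## I. Introduction

When several robots move one object, each robot knows how its own force acts on the object, but not how the other forces act. Such tasks are modeled by a multi-input system in which every input matrix is private to one agent. The agents must then communicate both to design a controller and to run it.

Existing LQR designs for these systems are centralized, decentralized or distributed. The centralized design [2] is optimal but uses all input matrices at one place. The decentralized design of Speyer [3] requires transmissions between all pairs of agents. Among distributed designs, Talebi and Werner [4] embed average consensus in the Riccati recursion, and Duan, Liu, Lv and Wen [5] treat time-invariant plants with output feedback. Both reach the optimum in the limit of infinitely many consensus iterations per step. Related work quantifies the loss caused by spatially truncated gains [6] or by limited model information [7].

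The closest work is that of Duan, Duan, He and Shi [1]. Their agents exchange one symmetric matrix per step of a backward recursion and one vector per control step. Under joint controllability and invertible state matrices, their Theorems 1 and 2 bound the controller parameters and the cost. Their recursion is dual to the consensus-on-information filter [8]. It was later shown to have a unique, attracting fixed point [9] and to remain bounded on time-varying graphs [10]. These results do not say whether a loss of optimality is unavoidable at one exchange per step.

This paper answers that question. Its contributions are the following.

1. The cost bound of [1, Theorem 2] is replaced by the centralized optimal cost, without controllability or invertibility. The strategy uses distinct agent labels and fewer than $(1-1/N)M+9N$ design rounds, against $M$ in [1]. It therefore fits the budget of [1] when $M\ge 9N^2$. For shorter horizons, fewer than $5N$ extra rounds suffice (Theorem 1).
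2. For bounded data and uniformly positive definite state weights, all design messages are bounded independently of the horizon under joint stabilizability (Theorem 2).
3. For smooth strategies and nondegenerate time-varying data, $(1-1/N)M-2$ design rounds are necessary on every graph. On a path, a horizon of order $N^2$ is necessary for optimality within $M$ rounds (Theorem 3).
4. On a cycle of nearly identical agents with nondegenerate data, smooth strategies without labels need order $NM$ rounds (Theorem 4).

Several tools come from elsewhere. Splitting a family of sums among owners is the reduce-scatter operation of parallel computing [11], [12]. The schedule used for it here is a time reversal of the distance-ordered pipelining of Lenzen and Peleg [13]. The description of a time interval by three matrices is known from parallel-in-time LQR [14]. The lower bounds build on Abelson's mixed-Hessian method [15], and expansion about a consensus point was used for averaging lower bounds in [16]. To the author's knowledge, the resulting controller and the two communication limits are new.

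Section II fixes the model. Section III presents the controller, its performance and the lower bounds. Section IV gives two examples, and Section V concludes. The theorems are proved in the appendices.

*Notations:* $I$ is an identity matrix, $e_1,\dots,e_n$ are the unit vectors of $\mathbb R^n$, and $\|\cdot\|$ is the 2-norm. Symmetric matrices are compared in the semidefinite order. A symmetric $n\times n$ matrix has $d=n(n+1)/2$ free entries.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

The agents $1,\dots,N$, with $N\ge2$, are the nodes of a directed graph $\mathcal G$. Communication is synchronous and reliable. In one *round*, each agent may broadcast one message, which all its out-neighbors receive. Let $\operatorname{dist}(i,j)$ be the least number of links that a message must cross from $i$ to $j$, and let $D$ be the largest such distance.

**Assumption 1** [Communication topology]. $\mathcal G$ is fixed and strongly connected.

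Thus $D\le N-1$. The reversed graph $\bar{\mathcal G}$ has the same diameter.

Suppose that items numbered $1,2,\dots$ are each held by some agent. In *flooding*, every agent broadcasts in each round the lowest-numbered item that it holds and has not yet broadcast. The next fact is standard [17].

**Lemma 1.** Under Assumption 1, flooding delivers item $j$ to all agents by the end of round $j+D-1$.

*Proof.* Let $v_0,\dots,v_h$ be a shortest path from a holder of item $j$ to another agent. We claim that by the end of round $l+t$, agent $v_l$ has broadcast item $j$ or at least $t$ lower items. This is clear for $l=0$ and for $t=0$.

Otherwise, by induction, at the end of round $l+t-1$ agent $v_l$ has broadcast item $j$ or at least $t-1$ lower items. At that time $v_{l-1}$ has broadcast item $j$ or at least $t$ lower items. If $v_l$ does not yet satisfy the claim, it therefore holds an unsent item numbered at most $j$, and it sends such an item in round $l+t$. Taking $l=h-1$ and $t=j$ proves the lemma. $\square$

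### B. Problem Statement

The plant and the cost are

$$x_{k+1}=A_kx_k+\sum_{i=1}^N B_{k,i}u_{k,i},\qquad x_k\in\mathbb R^n, \tag{1}$$

$$J_M=\sum_{k=0}^{M}x_k^TQ_kx_k+\sum_{k=0}^{M-1}\sum_{i=1}^N u_{k,i}^TR_{k,i}u_{k,i}, \tag{2}$$

where $Q_k\ge0$ and $R_{k,i}>0$. All agents know $N$, $M$, $A_k$ and $Q_k$. Only agent $i$ knows the sequences $B_{k,i}$ and $R_{k,i}$. It also knows its own label and those of its in-neighbors. Put

$$S_{k,i}=B_{k,i}R_{k,i}^{-1}B_{k,i}^T,\qquad S_k=\sum_{i=1}^NS_{k,i}.$$

The centralized solution [2] is given by $P_M=Q_M$ and

$$P_k=Q_k+A_k^TP_{k+1}(I+S_kP_{k+1})^{-1}A_k. \tag{3}$$

The optimal cost is $J_M^*=x_0^TP_0x_0$. The optimal states, costates and inputs are

$$x^*_{k+1}=(I+S_kP_{k+1})^{-1}A_kx_k^*,\qquad \lambda_k=P_kx_k^*,\qquad u^*_{k,i}=-R_{k,i}^{-1}B_{k,i}^T\lambda_{k+1}, \tag{4}$$

with $x_0^*=x_0$. The optimal inputs are unique. The inverses exist because a product of two positive semidefinite matrices has nonnegative eigenvalues.

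A *$T$-round strategy* consists of two processes.

- **Designing process.** There are $T$ rounds on $\mathcal G$, and each message has $d$ real entries. The initial state is not available.
- **Performing process.** All agents receive $x_0$. At each step $k=0,\dots,M-1$ there is one round on $\bar{\mathcal G}$, in which each message has $n$ real entries. Agent $i$ then applies $u_{k,i}$.

The controller of [1] is an $M$-round strategy. Its guarantee is $J_M\le N^{-2}\sum_i x_0^T\breve P_{0,i}x_0$, where the $\breve P_{0,i}$ come from coupled Riccati recursions. A strategy is called *optimal* if $J_M=J_M^*$ for every $x_0$. Two problems are considered.

**1)** Construct an optimal strategy with $T\le M$.

**2)** Determine how small $T$ can be for an optimal strategy.

## III. Main Results

### A. Controller Design

By (4), agent $i$ needs only the vector $\lambda_{k+1}$ at step $k$. Hence it suffices that one agent, the *owner* of step $k$, learns $S_k$. The owner does not transmit for that sum, so sharing the ownership equally saves each agent about $M/N$ messages. The design turns this saving into a saving of rounds, which pays for coordination among the owners.

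Partition $\{0,\dots,M-1\}$ into consecutive, possibly empty blocks $\mathcal I_1,\dots,\mathcal I_N$. Write $o(k)=i$ if $k\in\mathcal I_i$. Let $q$ be the smallest block size and $b$ the number of nonempty blocks. The partition is *balanced* if $q=\lfloor M/N\rfloor$.

First, the sums are delivered to their owners. For $i\ne r$, the *next hop* of $i$ toward $r$ is its lowest-labeled out-neighbor $j$ with $\operatorname{dist}(j,r)=\operatorname{dist}(i,r)-1$. Agent $i$ sorts all steps $k$ in increasing lexicographic order of $(\operatorname{dist}(i,o(k)),\,k)$. Let $\pi_i(k)\in\{1,\dots,M\}$ be the position of $k$ in this order. For each $k\notin\mathcal I_i$, agent $i$ transmits in round

$$\tau_i(k)=M+D+1-\pi_i(k)-\operatorname{dist}(i,o(k)). \tag{5}$$

Its message is $S_{k,i}$ plus the messages for step $k$ from those agents whose next hop toward $o(k)$ is $i$.

**Lemma 2.** Under Assumption 1, schedule (5) is feasible. After $M-q+D-1$ rounds, agent $o(k)$ knows $S_k$ for every $k$.

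*Proof.* An agent's own steps come first in its order. Thus $q+1\le\pi_i(k)\le M$ for $k\notin\mathcal I_i$, and so $1\le\tau_i(k)\le M-q+D-1$. The sum $\pi_i(k)+\operatorname{dist}(i,o(k))$ increases strictly along the order. Hence no agent sends twice in one round.

Let $j\ne o(k)$ be the next hop of $i$ toward $o(k)$. For every $k'$,

$$\operatorname{dist}(i,o(k'))\le 1+\operatorname{dist}(j,o(k')),$$

with equality for $k'=k$. So any step that precedes $k$ for agent $j$ also precedes $k$ for agent $i$. This gives $\pi_j(k)\le\pi_i(k)$, and therefore $\tau_j(k)\ge\tau_i(k)+1$. Each partial sum thus arrives before it is needed. The next hops toward $o(k)$ form a spanning tree, so the owner obtains every $S_{k,i}$ exactly once. $\square$

Next, each owner compresses its steps. For an interval $\{\alpha,\dots,\beta-1\}$, set $F_\beta=I$ and $G_\beta=H_\beta=0$. With $\Delta_k=(I+S_kH_{k+1})^{-1}$, define backward

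$$\begin{aligned}
F_k&=F_{k+1}\Delta_kA_k,\\
G_k&=G_{k+1}+F_{k+1}\Delta_kS_kF_{k+1}^T,\\
H_k&=Q_k+A_k^TH_{k+1}\Delta_kA_k.
\end{aligned}\tag{6}$$

The matrices $G_k$ and $H_k$ are symmetric and positive semidefinite. The *summary* $(F_\alpha,G_\alpha,H_\alpha)$ has $n^2+2d\le4d$ free entries, so it fits in four messages. The next lemma is a form of [14, Lemmas 10 and 15], and a short proof is included.

**Lemma 3.** For $\alpha\le k\le\beta$ and any given $x_k$ and $\lambda_\beta$, the equations

$$x_{l+1}=A_lx_l-S_l\lambda_{l+1},\qquad \lambda_l=Q_lx_l+A_l^T\lambda_{l+1},\qquad k\le l<\beta, \tag{7}$$

have exactly one solution, and it satisfies

$$x_\beta=F_kx_k-G_k\lambda_\beta,\qquad \lambda_k=H_kx_k+F_k^T\lambda_\beta. \tag{8}$$

Consequently,

$$P_k=H_k+F_k^TP_\beta(I+G_kP_\beta)^{-1}F_k,\qquad x_\beta^*=(I+G_kP_\beta)^{-1}F_kx_k^*. \tag{9}$$

*Proof.* The case $k=\beta$ is trivial. Assume the first assertion for $k+1$. Then the first equation of (7) at $l=k$ is equivalent to

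$$x_{k+1}=\Delta_k(A_kx_k-S_kF_{k+1}^T\lambda_\beta).$$

This gives existence and uniqueness. Since $I-H_{k+1}\Delta_kS_k=\Delta_k^T$, it also gives

$$\lambda_{k+1}=H_{k+1}\Delta_kA_kx_k+\Delta_k^TF_{k+1}^T\lambda_\beta.$$

Substitution yields (8) for $k$. Finally, the optimal trajectory from any state at time $k$ satisfies (7), with $\lambda_k=P_kx_k$ and $\lambda_\beta=P_\beta x_\beta$. Inserting these in (8) proves (9). $\square$

The costates will be sent during the performing process, but the first few could arrive too late. The first $L=\min\{D-1,M\}$ steps are therefore computed by every agent. The *segment* of agent $i$ is $\mathcal I_i\cap\{L,\dots,M-1\}$.

---

**Algorithm 1.** Optimal distributed LQR strategy

*Designing process*

1. For $N+D-1$ rounds, flood the $N$ lists of in-neighbors. Each list, with its label, is one integer of $N+\lceil\log_2N\rceil$ bits.
2. Run schedule (5).
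3. Each agent with a nonempty segment computes its summary. Flood these summaries and $S_0,\dots,S_{L-1}$.
4. Each agent computes $P_k$ at all segment boundaries by (9). It then uses (3) for $k<L$ and for its own segment.

*Performing process*

5. From $x_0$, each agent computes $x_k^*$ and $\lambda_k$ for $k\le L$ by (4), and $x_k^*$ at all segment boundaries by (9). It then computes $\lambda_{k+1}$ for every $k$ in its own segment by (4).
6. Flood $\lambda_{L+1},\dots,\lambda_M$, numbered in this order, using one round per step. After the round of step $k$, agent $i$ applies $u_{k,i}=-R_{k,i}^{-1}B_{k,i}^T\lambda_{k+1}$.

---

**Remark 1.** By round $N+D-1$, every agent knows $\mathcal G$, and hence knows $D$ and when Stage 1 ends. All later schedules depend only on $\mathcal G$ and $M$, so messages need no headers. With a balanced partition there is no central agent. Apart from forming and adding the $S_{k,i}$, each agent performs $O(M/N+N)$ products and inversions of $n\times n$ matrices, against order $M$ in [1].

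### B. Control Performance

**Theorem 1.** Let Assumption 1 hold. For all $M\ge1$, $A_k$, $B_{k,i}$, $Q_k\ge0$ and $R_{k,i}>0$, Algorithm 1 is an optimal strategy:

$$J_M=x_0^TP_0x_0=J_M^*\qquad\text{for every }x_0.$$

With a balanced partition, its number of design rounds satisfies

$$T\le M-\lfloor M/N\rfloor+5N+4D-4<\Big(1-\frac1N\Big)M+9N. \tag{10}$$

In particular, $T<M$ whenever $M\ge9N^2$. With a single nonempty block, $T\le M+N+4D$ for every $M$.

Appendix A contains the proof.

The next result is the counterpart of [1, Theorem 1]. It concerns sequences defined for all $k\ge0$. Write $B_k=[B_{k,1},\dots,B_{k,N}]$ and $R_k=\operatorname{diag}(R_{k,1},\dots,R_{k,N})$.

**Assumption 2** [Boundedness]. There are positive constants such that $\|A_k\|\le\kappa_A$, $S_k\le\kappa_SI$ and $\kappa_1I\le Q_k\le\kappa_2I$ for all $k$.

**Assumption 3** [Joint stabilizability]. There are gains $K_k$ and constants $\kappa_K$, $c\ge1$ and $\gamma\in(0,1)$ such that, for all $k\ge0$ and $h\ge1$,

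$$K_k^TR_kK_k\le\kappa_KI,\qquad \|(A_{k+h-1}+B_{k+h-1}K_{k+h-1})\cdots(A_k+B_kK_k)\|\le c\gamma^h.$$

**Theorem 2.** Let Assumptions 1–3 hold. Put $\rho=c^2(\kappa_2+\kappa_K)/(1-\gamma^2)$ and $\theta=1-\kappa_1/\rho$. For every $M$, the partial sums in Algorithm 1 lie between $0$ and $\kappa_SI$, and

$$\kappa_1I\le P_k\le\rho I,\qquad \|x_k\|^2\le\theta^kJ_M^*/\kappa_1.$$

For every $k$ in a segment,

$$H_k\le\rho I,\qquad G_k\le\Big(\kappa_S+\frac{\kappa_A^2}{\kappa_1}\Big)I,\qquad \|F_k\|^2\le\frac{\kappa_A^2\rho}{\kappa_1}.$$

Horizons below $9N^2$ can also be treated within exactly $M$ rounds, at a loss that decays exponentially in $M$.

**Corollary 1.** Let Assumptions 1–3 hold, and let $M>h=N+4D$. There is an $M$-round strategy with

$$J_M\le\Big(1+\theta^{M-h}\,\frac{\kappa_2}{\kappa_1}\sum_{l=0}^{h}\kappa_A^{2l}\Big)J_M^*.$$

Both statements are proved in Appendix B.

**Remark 2.** As in [1, Algorithm 1], the inputs are generated from $x_0$. If the agents measure $x_k$ and a feedback law is wanted, Stage 3 can flood all the $S_k$ instead. By Lemmas 1 and 2, every agent then knows its centralized feedback gain after fewer than $(2-1/N)M+4N$ rounds.

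**Remark 3.** For time-invariant data, flooding the $N$ distinct matrices $S_{k,i}$ takes $N+D-1$ rounds, after which each agent can solve the Riccati equation alone. The question of a rate per step arises only for time-varying input matrices or input weights.

### C. Communication Limits

Fix $A_k$, $Q_k$, $R_{k,i}$ and nominal input matrices $B^0_{k,i}$. A strategy is *locally optimal* if it is optimal for all sequences $(B_{k,i})$ in a neighborhood of the nominal one. The perturbations may vary with both $k$ and $i$.

**Assumption 4** [Nondegenerate data]. Every $A_k$ is nonsingular, every $Q_k$ is positive definite, and every $B^0_{k,i}$ has rank $n$.

Some regularity is needed for a lower bound, since one real number can otherwise encode many. Following [15], call a strategy *smooth* if, for each fixed $x_0$, every message and input is a $C^2$ function of the agent's own input matrices and the messages it has received. This is required only near the values that occur for the nominal data. Algorithm 1 is smooth. So are the controller of [1] and finite consensus iterations, with fixed weights.

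**Theorem 3.** Under Assumptions 1 and 4, every smooth, locally optimal $T$-round strategy satisfies

$$T\ge\Big(1-\frac1N\Big)M-2. \tag{11}$$

If $\mathcal G$ is undirected, it also satisfies

$$T\ge\Big(1-\frac1N\Big)M+\frac D2-3. \tag{12}$$

Appendix C contains the proof.

**Remark 4.** In this class, (10) and (11) show that the least possible value of $T/M$ tends to $1-1/N$ as $M\to\infty$, on every strongly connected graph and in every state dimension. On a path, (12) shows that $T\le M$ forces $M\ge N(N-7)/2$. The threshold $9N^2$ therefore has the correct order in the worst case over graphs.

Algorithm 1 uses labels, whereas the recursion of [1] does not. Call a strategy on a cycle *anonymous* if all agents follow the same rules. These rules may depend on $N$ and may distinguish predecessor from successor, but they may not use labels.

**Theorem 4.** Let $N\ge3$, let Assumption 4 hold, and let $B^0_{k,i}$ and $R_{k,i}$ be independent of $i$. Every anonymous, smooth, locally optimal $T$-round strategy satisfies

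$$T\ge\frac{N-1}{2}M-2\ \text{ on the directed cycle},\qquad T\ge\frac{N-1}{4}M-2\ \text{ on the undirected cycle}.$$

Appendix D contains the proof. The order $NM$ is attained, because anonymous agents can relay every $S_{k,i}$ around the cycle in $(N-1)M$ rounds. For smooth strategies on cycles, labels thus save a factor of order $N$.

## IV. Examples

Both examples are analytical.

**Part 1.** Take the undirected path $1,2,\dots,N$, with $n=1$, $A_k=2$, $Q_k=R_{k,i}=1$, $x_0=1$ and $M\ge N$. Let $B_{k,1}\in[1,2]$, and let $B_{k,i}=0$ for $i>1$. The assumptions of [1] hold. Steering the state to zero in one step shows that $J_M^*\le5$, so Algorithm 1 costs at most $5$.

By [1, (11), (13)–(15) and Lemma 3], the earlier controller gives $x_k=\sum_ix_{k,i}$, where

$$x_{0,i}=1/N,\qquad x_{k+1,i}=2g_{k,i}\sum_jw_{k,ij}x_{k,j}.$$

Here $w_{k,ij}\ge0$, $\sum_iw_{k,ij}=1$, and $w_{k,ij}=0$ for $|i-j|>1$. Also $0<g_{k,1}<1$, and $g_{k,i}=1$ for $i>1$.

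All terms are nonnegative. The part that originates from $x_{0,N}$ cannot reach agent 1 in the first $N-2$ steps, so it doubles at each of them. Hence $x_{N-2}\ge2^{N-2}/N$. For every admissible choice of coupling weights,

$$\frac{J_M}{J_M^*}\ge\frac{4^{N-2}}{5N^2}.$$

For $N=20$, this ratio exceeds $3\times10^7$.

**Part 2.** Take a directed cycle with $N=8$, $M=1000$ and nondegenerate time-varying data. The controller of [1] uses $1000$ design rounds. Algorithm 1 is optimal with at most $939$. By Theorem 3, a smooth optimal strategy needs at least $873$. By Theorem 4, an anonymous one needs at least $3498$ near identical agent data.

## V. Conclusion

For labeled agents on a fixed, strongly connected graph and horizons $M\ge9N^2$, one exchange per step is enough to attain the centralized LQR cost. For smooth strategies and nondegenerate data, the smallest asymptotic design rate is $1-1/N$. Without labels it is of order $N$ on cycles of nearly identical agents. The exact rate for input matrices of rank below $n$, and the effect of link failures, remain open.

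## Appendix A: Proof of Theorem 1

By Lemma 2, each owner knows the $S_k$ of its block after Stage 2, so it can compute its summary. Stage 3 floods at most $L+4b\le D-1+4b$ items. By Lemma 1, this takes at most $4b+2D-2$ rounds. Therefore

$$T\le(N+D-1)+(M-q+D-1)+(4b+2D-2)=M-q+4b+N+4D-4.$$

A balanced partition has $q=\lfloor M/N\rfloor$ and $b\le N$. Together with $D\le N-1$, this gives (10). A single block has $q=0$ and $b=1$, which gives the last bound of the theorem.

The nonempty segments partition $\{L,\dots,M-1\}$. Starting from $P_M=Q_M$, the first formula of (9) gives the centralized matrix $P_k$ at every segment boundary, down to $P_L$. The other computations in Stages 4 and 5 use only the summaries and those $S_k$ with $k<L$ or with $k$ in the agent's own segment. Hence, before the first performing round, all agents know $\lambda_1,\dots,\lambda_L$, and agent $o(k)$ knows $\lambda_{k+1}$ for each $k\ge L$.

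If $L=M$, nothing remains to be sent. Otherwise $L=D-1$. For $k\ge L$, the vector $\lambda_{k+1}$ is item $k-L+1$. By Lemma 1 applied to $\bar{\mathcal G}$, it reaches all agents by round

$$(k-L+1)+D-1=k+1,$$

which is the round of step $k$. Thus every agent applies the input in (4), and $J_M=J_M^*$. $\square$

## Appendix B: Proofs of Theorem 2 and Corollary 1

The partial sums are bounded by $S_k$ because each $S_{k,i}\ge0$. The bounds on $P_k$ and $x_k$ follow from the classical argument. The feedback $u_l=K_lx_l$, started from $x$ at time $k$, costs at most $\rho\|x\|^2$. Hence $\kappa_1I\le Q_k\le P_k\le\rho I$. Along the optimal trajectory, $V_k=x_k^TP_kx_k$ satisfies

$$V_{k+1}\le V_k-\kappa_1\|x_k\|^2\le\theta V_k.$$

Since $V_0=J_M^*$, the state bound follows.

Now let $k$ lie in a segment $\{\alpha,\dots,\beta-1\}$. By (9), $H_k\le P_k\le\rho I$. For any solution of (7), telescoping gives

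$$\begin{aligned}
\lambda_k^Tx_k-\lambda_\beta^Tx_\beta&=\sum_{l=k}^{\beta-1}\big(x_l^TQ_lx_l+\lambda_{l+1}^TS_l\lambda_{l+1}\big)\\
&\ge\kappa_1\|x_{\beta-1}\|^2+\lambda_\beta^TS_{\beta-1}\lambda_\beta.
\end{aligned}\tag{13}$$

First take $x_k=v$ and $\lambda_\beta=0$. By (8) and (13), $\kappa_1\|x_{\beta-1}\|^2\le v^TH_kv\le\rho\|v\|^2$. Since $F_kv=x_\beta=A_{\beta-1}x_{\beta-1}$, the bound on $F_k$ follows.

Next take $x_k=0$ and $\lambda_\beta=v$. Then

$$v^TG_kv=-v^Tx_\beta=-v^TA_{\beta-1}x_{\beta-1}+v^TS_{\beta-1}v.$$

Comparison with (13) gives $\kappa_1\|x_{\beta-1}\|^2\le\kappa_A\|v\|\|x_{\beta-1}\|$. Thus $\|x_{\beta-1}\|\le\kappa_A\|v\|/\kappa_1$, and the bound on $G_k$ follows. This proves Theorem 2.

For the corollary, fix the last $h$ inputs at zero. The cost from time $M-h$ onward is then a quadratic form in $x_{M-h}$. Its matrix is known to all agents and is at most $\kappa_2\sum_{l=0}^h\kappa_A^{2l}\,I$. Run Algorithm 1 with a single block, horizon $M-h$ and this terminal weight. By Theorem 1, it uses at most $M$ design rounds.

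Its cost is at most that of applying $u_0^*,\dots,u_{M-h-1}^*$ and then zeros. The latter cost is at most

$$J_M^*+\kappa_2\sum_{l=0}^h\kappa_A^{2l}\,\|x_{M-h}^*\|^2.$$

The state bound of Theorem 2 finishes the proof. $\square$

## Appendix C: Proof of Theorem 3

Put $p=Md$, and regard $s_i=(S_{0,i},\dots,S_{M-1,i})$ as a point of $\mathbb R^p$. The nominal matrices $S^0_{k,i}$ are positive definite. Every nearby $s_i$ is realized, smoothly, by

$$B_{k,i}=S_{k,i}^{1/2}(S^0_{k,i})^{-1/2}B^0_{k,i}.$$

Restrict attention to these input matrices, so that $s_i$ is the data of agent $i$. By (3), $\operatorname{tr}P_0=f(s_1+\dots+s_N)$ for a smooth function $f$. Let $\mathcal H$ be its Hessian quadratic form at the nominal point.

**Step 1: $\mathcal H$ is positive definite.** For $X=(x_1,\dots,x_M)$, define

$$\mathcal EX=(x_1,\ x_2-A_1x_1,\ \dots,\ x_M-A_{M-1}x_{M-1}).$$

Let $z=(A_0x_0,0,\dots,0)$ and $\mathcal Q=\operatorname{diag}(Q_1,\dots,Q_M)$. With $U$ the stacked inputs, (1) reads $\mathcal EX-\operatorname{diag}(B_k)U=z$. The weighted least-norm formula gives

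$$J_M^*=x_0^TQ_0x_0+z^T\Omega^{-1}z,\qquad \Omega=\mathcal E\mathcal Q^{-1}\mathcal E^T+\operatorname{diag}(S_k)>0.$$

By (7) and $\lambda_M=Q_Mx_M^*$, the optimal costates satisfy $\lambda=(\lambda_1,\dots,\lambda_M)=\Omega^{-1}z$. Consider a direction $Z=\operatorname{diag}(Z_0,\dots,Z_{M-1})$ with symmetric blocks. The second derivative of $J_M^*$ in this direction is $2(Z\lambda)^T\Omega^{-1}(Z\lambda)$.

The value $\mathcal H(Z)$ is the sum of these derivatives over $x_0=e_1,\dots,e_n$. It is nonnegative, and it vanishes only if $Z_k\lambda_{k+1}=0$ for all $k$ and all $x_0$. By (4) and Assumption 4, the map $x_0\mapsto\lambda_{k+1}$ is invertible. Hence $\mathcal H(Z)=0$ forces $Z=0$.

**Step 2: every agent can compute $f$.** Append a round $T+1$ to the designing process. In it, each agent broadcasts on $\bar{\mathcal G}$ the $n$ vectors that it would send at step 0 for $x_0=e_1,\dots,e_n$. This adds $n^2\le2d$ numbers per agent.

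Agent $i$ can now evaluate its input $u_{0,i}$ for these initial states. By local optimality and uniqueness, that input is $u^*_{0,i}$. Since $B_{0,i}$ has rank $n$, the agent recovers

$$\lambda_1=-(B_{0,i}B_{0,i}^T)^{-1}B_{0,i}R_{0,i}u^*_{0,i},\qquad P_0x_0=Q_0x_0+A_0^T\lambda_1.$$

It thus obtains $\operatorname{tr}P_0$ as a $C^2$ function of its data and its received messages.

**Step 3: $\mathcal H$ splits into local terms.** Let $v_i$ consist of $s_i$ and all messages received by agent $i$. Let $y_i=\phi_i(v_i)\in\mathbb R^{\nu_i}$ list the numbers that it sends. Each message depends only on earlier rounds, so the Jacobian of $\phi=(\phi_i)$ with respect to $y=(y_i)$ is nilpotent.

Let $\psi_i$ be $C^2$ functions such that $\sum_i\psi_i(v_i)=f(\sum_is_i)$ in every run near the nominal one. By Step 2, one may take the output of a single agent and set the other $\psi_i$ to zero. Define

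$$\Lambda(s,y)=\sum_i\big[\psi_i(v_i)+\mu_i^T(\phi_i(v_i)-y_i)\big].$$

By nilpotency, there is a unique $\mu=(\mu_i)$ for which $\partial\Lambda/\partial y=0$ at the nominal run. The actual messages $y(s)$ satisfy $\Lambda(s,y(s))=f(\sum_is_i)$. Differentiate this identity twice at the nominal point. The term containing the second derivative of $y(s)$ vanishes, and so

$$\mathcal H\Big(\sum_i\delta s_i\Big)=\sum_i\delta v_i^T\Theta_i\,\delta v_i. \tag{14}$$

Here $\Theta_i$ is the Hessian of $\psi_i+\mu_i^T\phi_i$. The variations $\delta v_i$ are determined from the $\delta s_i$ by the linearized equations $\delta y_i=\phi_i'\,\delta v_i$.

**Step 4: counting dimensions.** Let $\mathcal V_i\subseteq\mathbb R^p$ be the kernel of $\partial\phi_i/\partial s_i$ at the nominal run. Then $\dim\mathcal V_i\ge p-\nu_i$. If $\delta s_i\in\mathcal V_i$ for all $i$, nilpotency gives $\delta y=0$. In that case the $i$th term on the right of (14) depends only on $\delta s_i$. Consequently,

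$$\mathcal H(\xi+\xi')=\mathcal H(\xi)+\mathcal H(\xi')\qquad\text{for }\xi\in\mathcal V_i,\ \xi'\in\mathcal V_j,\ i\ne j.$$

The spaces $\mathcal V_i$ are therefore pairwise orthogonal in the inner product defined by $\mathcal H$. Their dimensions sum to at most $p$, which gives

$$\sum_i\nu_i\ge(N-1)Md. \tag{15}$$

Since $\nu_i\le(T+2)d$, inequality (11) follows.

Now let $\mathcal G$ be undirected, and use the output of an agent $r$. Keep the message of agent $i$ in round $t$ only if $t\le T+2-\operatorname{dist}(i,r)$. By the triangle inequality, the retained messages and the output of $r$ depend only on retained messages. Hence (15) holds for the retained messages alone.

Every agent $i\ne r$ retains at least one round, since $f$ would otherwise be independent of $s_i$, contrary to Step 1. Counting round $T+1$ twice gives $\nu_i\le(T+3-\operatorname{dist}(i,r))d$. Thus

$$T\ge\Big(1-\frac1N\Big)M+\frac1N\sum_i\operatorname{dist}(i,r)-3.$$

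If $\operatorname{dist}(r,r')=D$, then $\operatorname{dist}(i,r)+\operatorname{dist}(i,r')\ge D$ for all $i$. The average distance to one of $r$ and $r'$ is therefore at least $D/2$. This proves (12). $\square$

## Appendix D: Proof of Theorem 4

Use Steps 1–3 of Appendix C, with agent indices taken modulo $N$. Let $y_i^+\in\mathbb R^{\nu_+}$ and $y_i^-\in\mathbb R^{\nu_-}$ be the numbers sent by agent $i$ to agents $i+1$ and $i-1$. A broadcast heard on both sides is listed twice. Put $\nu=\nu_++\nu_-$. Then $\nu\le(T+2)d$ on the directed cycle, and $\nu\le2(T+2)d$ on the undirected cycle. It suffices to prove

$$2\nu\ge(N-1)p. \tag{16}$$

Write $v_i=(s_i,y_{i-1}^+,y_{i+1}^-)\in\mathbb R^{p+\nu}$. Take $\psi_i$ to be $1/N$ times the output of agent $i$. The rules and the nominal run are invariant under rotation of the cycle. By uniqueness, so is $\mu$. Hence all $\Theta_i$ in (14) equal one matrix $\Theta$.

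Let $E_+$ and $E_-$ select the second and third components of $v_i$. Let $C_\pm$ be the nominal Jacobians of $y_i^\pm$ with respect to $v_i$. The linearized equations are

$$E_+\delta v_{i+1}=C_+\delta v_i,\qquad E_-\delta v_i=C_-\delta v_{i+1}.$$

For $\zeta^N=1$, the sequence $\delta v_i=\zeta^iv$ solves them exactly when $W(\zeta)v=0$, where

$$W(\zeta)=\begin{bmatrix}\zeta E_+-C_+\\ E_--\zeta C_-\end{bmatrix}.$$

When messages are ordered by round, the last $\nu$ columns of $W(\zeta)$ form a triangular matrix with diagonal entries $\zeta$ or $1$. For $\zeta\ne0$, the matrix $W(\zeta)$ thus has full row rank. Its kernel has dimension $p$, and a kernel vector is determined by its first component.

Polarize (14), and extend it bilinearly to complex variations. Apply it to $\zeta^iv$ and $\zeta^{-i}v'$, where $v\in\ker W(\zeta)$ and $v'\in\ker W(\zeta^{-1})$. If $\zeta^N=1$ and $\zeta\ne1$, the data variations sum to zero. Hence

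$$v'^T\Theta v=0. \tag{17}$$

For $\zeta=1$, a real $v\in\ker W(1)$ with first component $\xi$ satisfies $v^T\Theta v=N\mathcal H(\xi)$. So $\Theta$ is positive definite on the real kernel of $W(1)$.

Now consider

$$\Gamma(\zeta)=\begin{bmatrix}\Theta&\zeta W(\zeta^{-1})^T\\ W(\zeta)&0\end{bmatrix}.$$

Its entries are affine in $\zeta$, and $\zeta$ occurs only in the last $\nu$ rows and the last $\nu$ columns. Thus $\det\Gamma$ is a polynomial of degree at most $2\nu$.

This polynomial is nonzero. Indeed, suppose that $\Gamma(1)$ annihilates a real vector $(v,w)$. Then $W(1)v=0$ and $v^T\Theta v=0$, so $v=0$. Full row rank of $W(1)$ then gives $w=0$.

Finally, let $\zeta\ne1$ be an $N$th root of unity, and let $v\in\ker W(\zeta)$. By (17), $\Theta v$ annihilates $\ker W(\zeta^{-1})$, so it lies in the range of $W(\zeta^{-1})^T$. Each such $v$ therefore extends to a vector in $\ker\Gamma(\zeta)$, and this kernel has dimension at least $p$. After a constant change of basis, $p$ columns of $\Gamma$ vanish at $\zeta$. Hence $\det\Gamma$ has a zero of order at least $p$ there.

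There are $N-1$ such roots. Comparing with the degree bound gives (16). $\square$
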